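\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Od}{{\mathcal O_d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Robust Stackelberg null controllability with bounded disturbances below the concavity threshold, and its price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a heat equation whose nonlinearity is globally Lipschitz together with its derivative. A leader must bring the state to zero while a follower and a disturbance, both pointwise bounded, play a zero-sum tracking game with weights $\ell^2$ and $\gamma^2$. Earlier results take $\gamma$ large, so that the game is concave in the disturbance. Suppose that the leader's region meets the observation region, that the target decays exponentially at the final time and, if the equation is nonlinear, that the data are bounded. We prove that for \emph{all} $\gamma,\ell>0$, in any dimension, some leader control gives the game a unique saddle point whose state vanishes at the final time. If part of the observation region lies away from the leader and nonzero disturbances are allowed, every such control has norm at least $e^{c/\gamma}$ for small $\gamma$. For linear equations we prove the matching upper bound $e^{C/\gamma}$. In the same geometry, and with symmetric bounds on the disturbance, no such control exists for $\gamma=0$.
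\end{abstract}

\section{Introduction}

Fix $T>0$ and a bounded connected open set $\Omega\subset\R^N$ of class $C^2$, where $N\ge1$ is arbitrary. Write $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$, and let $\omega$, $\Oc$, $\Od$ be nonempty open subsets of $\Omega$. This paper deals with the system
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y+f(y)=h\chi_\omega+v\chi_\Oc+\psi\quad\text{in }Q,\\
y=0\quad\text{on }\Sigma,\qquad y(\cdot,0)=y_0\quad\text{in }\Omega,
\end{cases}
\end{equation}
where $y_0\in L^2(\Omega)$ and $\psi$ is a disturbance. The two controls have separate tasks:
\begin{enumerate}
\item the \emph{follower} $v$ keeps $y$ near a target $y_d$ in $\Od$, against the worst $\psi$;
\item the \emph{leader} $h$ anticipates the outcome of that contest and must obtain $y(\cdot,T)=0$ at the least cost.
\end{enumerate}

This problem was posed by Hern\'andez-Santamar\'ia and de Teresa \cite{HdT}. It joins the hierarchic control of Lions \cite{Lions}, which Araruna, Fern\'andez-Cara and Santos \cite{AFS} brought to null controllability, with the robust control of Bewley, Temam and Ziane \cite{BTZ}. Two settings are treated in \cite{HdT}, both with large weights on $v$ and $\psi$: semilinear equations without constraints for $N\le6$, and linear equations with pointwise bounds on $v$ and $\psi$. Later work covers the Navier--Stokes equations \cite{MdT}, boundary controls \cite{HP} and stochastic equations \cite{EOR}.

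These papers first take the weight $\gamma^2$ of the disturbance so large that the cost is concave in $\psi$, and then apply a minimax theorem. Both \cite{HdT} and \cite{HP} point out that the existence proof for the saddle point breaks down otherwise. We know of no result on this problem below the concavity threshold.

The restriction matters most when the disturbance is bounded. Its size is then already limited by the constraint, and a large $\gamma$ means that the adversary is also discouraged from using what it has. The worst case in the plain sense corresponds to $\gamma=0$. We therefore ask how far $\gamma$ can be lowered, and what the leader has to pay for it.

\subsection{The control problem}

The nonlinearity $f=f(x,t,r)$ is measurable in $(x,t)$ and $C^1$ in $r$. We omit $(x,t)$ from the notation and assume throughout that
\begin{equation}\label{hyp_f}
f(0)=0,\qquad |f'|\le L,\qquad |f'(r_1)-f'(r_2)|\le L_2|r_1-r_2| .
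\end{equation}
The \emph{linear case} is $L_2=0$, that is, $f(y)=a(x,t)y$ with $a\in L^\infty(Q)$.

Let $E_1,E_2\subset[-D,D]$ be closed intervals containing $0$, with $D>0$. A pair $(v,\psi)$ of measurable functions is \emph{admissible} if $v\in E_1$ a.e.\ in $\Oc\times(0,T)$ and $\psi\in E_2$ a.e.\ in $Q$. For $\ell>0$ and $\gamma\ge0$, the payoff is
\begin{equation}\label{cost}
J_r(v,\psi;h)=\frac12\iint_{\Od\times(0,T)}|y-y_d|^2+\frac{\ell^2}2\iint_{\Oc\times(0,T)}|v|^2-\frac{\gamma^2}2\iint_Q|\psi|^2 .
\end{equation}
We extend $y_d$ by zero outside $\Od$. As in \cite{AFS,HdT}, it has to decay at the final time: for some $\kappa>0$,
\begin{equation}\label{decay}
\rho\,y_d\in L^2(Q),\qquad \rho(t)=e^{\kappa/(T-t)} .
\end{equation}

\begin{definition}\label{def}
Given $h\in L^2(\omega\times(0,T))$, an admissible pair $(\bar v,\bar\psi)$ is a saddle point if
\begin{equation}\label{saddle}
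J_r(\bar v,\psi;h)\le J_r(\bar v,\bar\psi;h)\le J_r(v,\bar\psi;h)\quad\text{for all admissible }(v,\psi).
\end{equation}
We denote by $\mathcal H_\gamma$ the set of those $h$ for which there is a saddle point whose state satisfies $y(\cdot,T)=0$. The leader's cost is
\[
\mathcal C(\gamma)=\inf\{\|h\|_{L^2(\omega\times(0,T))}:h\in\mathcal H_\gamma\}\in[0,+\infty].
\]
\end{definition}

\begin{remark}
For small $\gamma$, a given $h$ may leave the game without any saddle point, even if $f$, $y_0$ and $y_d$ are all zero (Remark \ref{rem_no}). So the leader has to produce the equilibrium as well as the null state. As in \cite{HdT}, the null condition concerns the state at the saddle point. The assumption $\omega\cap\Oc=\emptyset$ made there is allowed, but we do not use it.
\end{remark}

\subsection{Main results}

Our first theorem says that with bounded players there is no positive threshold for either weight.

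\begin{theorem}\label{th1}
Suppose $\omega\cap\Od\ne\emptyset$. There is $\kappa>0$, depending only on $\Omega$, $\omega$, $\Od$ and $L$, with the following property. Let $y_0\in L^2(\Omega)$ and let $y_d$ satisfy \eqref{decay}. If $f$ is not linear, suppose also that $y_0$ and $y_d$ are bounded. Then for every $\gamma>0$ and every $\ell>0$ there is $h\in L^\infty(\omega\times(0,T))$ for which $J_r$ has exactly one saddle point, and the corresponding state satisfies $y(\cdot,T)=0$. Moreover, the infimum $\mathcal C(\gamma)$ is attained.
\end{theorem}

No smallness is required of $y_0$, $y_d$, $D$ or $T$. The constrained theorem of \cite{HdT} is the case of linear $f$ and large $\gamma$, $\ell$. The second theorem gives the price of lowering $\gamma$ when all the other data are fixed.

\begin{theorem}\label{th2}
Fix $\ell>0$, $y_0\in L^2(\Omega)$, and $y_d$ satisfying \eqref{decay} for some $\kappa>0$.
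\begin{enumerate}
\item[(i)] If $\Od\not\subset\overline\omega$ and $E_2\neq\{0\}$, there is $c>0$ such that $\mathcal C(\gamma)\ge e^{c/\gamma}$ for all small $\gamma>0$.
\item[(ii)] If the hypotheses of Theorem \ref{th1} hold and $f$ is linear, there is $C>0$ such that $\mathcal C(\gamma)\le e^{C/\gamma}$ for all small $\gamma>0$.
\end{enumerate}
\end{theorem}

When both parts apply, $\log\mathcal C(\gamma)$ is of exact order $1/\gamma$. Equivalently, the smallest positive level $\gamma$ that a leader with a large budget $H$ can sustain is of order $1/\log H$. Part (i) holds even for $y_0=0$ and $y_d=0$, in which case the whole cost is due to the equilibrium requirement. The third theorem settles the endpoint.

\begin{theorem}\label{th3}
Suppose $\Od\not\subset\overline\omega$ and $E_2=[-\delta,\delta]$ with $\delta>0$. Then $\mathcal H_0=\emptyset$ for every $\ell>0$, every $y_0\in L^2(\Omega)$, and every $y_d$ satisfying \eqref{decay} for some $\kappa>0$.
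\end{theorem}

Under the hypotheses of Theorems \ref{th1} and \ref{th3}, the problem is thus solvable \emph{if and only if} $\gamma>0$. Theorem \ref{th1} also fails for unbounded $E_2$ (Remark \ref{rem_no}). We do not prove the upper bound of Theorem \ref{th2} for nonlinear $f$, and we do not determine the cost when $\Od\subset\overline\omega$.

The idea behind Theorem \ref{th1} is the following. The leader adds to the state a large positive bump supported in $\omega\cap\Od$. By the maximum principle, this makes the adjoint state large and positive on most of $Q$, whatever the two players do. There, taking an extreme value is a dominant strategy for each player. What remains is a game on a short final time layer and a set of small measure, and on that set arbitrary positive weights are large enough. For Theorem \ref{th2}(i), we show that a null control of moderate size leaves the state exponentially small away from $\omega$ during the last $2\gamma$ units of time. The disturbance would then gain by deviating. Theorem \ref{th3} needs a different, scale invariant argument in which the numerical constants matter.

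Several tools come from earlier work. Using the state in $\omega\cap\Od$ as a control for a second equation is the fictitious control method \cite{GBPG}. Conditions on the adjoint state are known to give global optimality in semilinear control \cite{ADH} and local optimality of bang-bang controls \cite{CWW}; Proposition \ref{criterion} is in that spirit. Section \ref{sec_obs} adapts the Carleman arguments of \cite{dT,HdT} to short intervals, with a bootstrap as in \cite{Barbu}. Deducing Gaussian flatness from a vanishing final state is familiar from backward uniqueness \cite{ESS}; here we need one weight for a forward and a backward equation at once.

Section \ref{sec_game} studies the game for a fixed leader, and Section \ref{sec_obs} proves an observability inequality. The three theorems are proved in Sections \ref{sec_th1}, \ref{sec_th2} and \ref{sec_th3}.

\section{The robust control problem}\label{sec_game}

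In this section $h$ is fixed and omitted from $J_r$. Solutions are taken in the space $W(0,T)=L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$, which embeds compactly in $L^2(Q)$. Let $e^{t\Delta}$ be the Dirichlet heat semigroup, and put
\[
Gg(t)=\int_0^te^{(t-t')\Delta}g(t')\,dt',\qquad G^*g(t)=\int_t^Te^{(t'-t)\Delta}g(t')\,dt',\qquad\Lambda=e^{LT}.
\]
The kernel of $e^{t\Delta}$ is positive and is bounded by the Gaussian kernel. Young's inequality therefore gives
\begin{equation}\label{young}
\|Gg\|_{L^{p_2}(Q)}+\|G^*g\|_{L^{p_2}(Q)}\le C\|g\|_{L^{p_1}(Q)}\quad\text{if }\ 0\le\frac1{p_1}-\frac1{p_2}\le\frac1{N+2},
\end{equation}
where $C$ depends only on $N$ and an upper bound for $T$. If $|a|\le L$ and $z_t-\Delta z+az=g$ with zero initial and boundary data, the comparison principle gives
\begin{equation}\label{comp}
|z|\le\Lambda G|g|,\qquad\text{and}\qquad z\ge\Lambda^{-1}Gg\ \text{ if }g\ge0 .
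\end{equation}
The same holds for backward equations with $G^*$. On a time interval of length $\sigma$, one may replace $\Lambda$ by $e^{L\sigma}$. Finally, if $B\subset\Omega$ is a ball and $Z=B\times(T-\sigma,T)$, strong continuity of the semigroup gives
\begin{equation}\label{third}
\iint_Z(G\chi_Z)^2=\Big(\frac13+o(1)\Big)|B|\,\sigma^3\quad\text{as }\sigma\to0 .
\end{equation}

\subsection{The optimality system}

The \emph{adjoint state} of an admissible pair with state $y$ is the solution of
\begin{equation}\label{adj}
-q_t-\Delta q+f'(y)q=(y-y_d)\chi_\Od\ \text{ in }Q,\qquad q=0\ \text{ on }\Sigma,\qquad q(\cdot,T)=0 .
\end{equation}

\begin{lemma}\label{expansion}
Let $(v,\psi)$ and $(v+v',\psi+\psi')$ be admissible, with states $y$ and $y+z$. Let $q$ be the adjoint state of $(v,\psi)$, and put $\eta=v'\chi_\Oc+\psi'$. Then
\begin{equation}\label{exp}
\begin{split}
J_r(v+v',\psi+\psi')-J_r(v,\psi)={}&\iint_{\Oc\times(0,T)}(q+\ell^2v)v'+\iint_Q(q-\gamma^2\psi)\psi'\\
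&+\frac{\ell^2}2\|v'\|_{L^2}^2-\frac{\gamma^2}2\|\psi'\|_{L^2}^2+\mathcal R,
\end{split}
\end{equation}
where
\begin{equation}\label{rem}
\Big|\mathcal R-\frac12\iint_Q\chi_\Od z^2\Big|\le\frac{L_2}2\iint_Q|q|z^2,\qquad|z|\le\Lambda G|\eta| .
\end{equation}
\end{lemma}

\begin{proof}
We have $f(y+z)-f(y)=az$ with $|a|\le L$, so \eqref{comp} gives the bound on $z$. In particular $z$ is bounded. Also $z_t-\Delta z+f'(y)z=\eta-r$, where $|r|\le L_2z^2/2$. Testing \eqref{adj} with $z$ yields $\iint\chi_\Od(y-y_d)z=\iint q(\eta-r)$. Now expand the squares in \eqref{cost}.
\end{proof}

Along a segment of admissible pairs, the last three terms of \eqref{exp} are of second order. Hence the first two give the derivative of $J_r$. At a saddle point with adjoint state $q$ we obtain, almost everywhere,
\begin{equation}\label{first}
(q+\ell^2\bar v)(r_1-\bar v)\ge0\quad\forall r_1\in E_1,\qquad(q-\gamma^2\bar\psi)(r_2-\bar\psi)\le0\quad\forall r_2\in E_2 .
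\end{equation}
Let $\Pi_i$ be the projection of $\R$ onto $E_i$. For $\gamma>0$, conditions \eqref{first} are equivalent to
\begin{equation}\label{proj}
\bar v=\Pi_1(-q/\ell^2),\qquad\bar\psi=\Pi_2(q/\gamma^2).
\end{equation}
Put $\nu=\min\{\gamma,\ell\}$ and $F(r)=\Pi_1(-r/\ell^2)\chi_\Oc+\Pi_2(r/\gamma^2)$. The two terms have opposite signs, so
\begin{equation}\label{Fbound}
|F(r)|\le\min\{D,\nu^{-2}|r|\}.
\end{equation}
Every saddle point thus gives a solution of the optimality system
\begin{equation}\label{opt}
\begin{cases}
y_t-\Delta y+f(y)=h\chi_\omega+F(q)&\text{in }Q,\\
-q_t-\Delta q+f'(y)q=(y-y_d)\chi_\Od&\text{in }Q,\\
y=q=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0,\quad q(\cdot,T)=0 .
\end{cases}
\end{equation}

\begin{remark}\label{rem_no}
(a) A solution of \eqref{opt} need not come from a saddle point. Let $f$, $y_0$, $y_d$ and $h$ be zero, so that $y=q=0$ solves \eqref{opt}. Let $E_i=-E_i\ne\{0\}$ and let $\gamma>0$ be small. Suppose $(\bar v,\bar\psi)$ is a saddle point. Then so is $(-\bar v,-\bar\psi)$, and hence so is $(-\bar v,\bar\psi)$, because saddle points are interchangeable. Strict convexity in $v$ gives $\bar v=0$. Since $\max J_r(0,\cdot)>0$, we have $\bar\psi\ne0$. Also $\bar\psi$ has one sign, for otherwise $|\bar\psi|$ would do strictly better. Then $q$ has a strict sign near $t=T$, and \eqref{proj} contradicts $\bar v=0$. So there is no saddle point.

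(b) Suppose $E_2$ were unbounded, and take constant disturbances $\psi=n\in E_2$ with $|n|\to\infty$. By \eqref{comp}, $J_r(v,n;h)\to+\infty$ for all $v$ and $h$ as soon as $\gamma<\Lambda^{-1}|Q|^{-1/2}\|G1\|_{L^2(\Od\times(0,T))}$. For such $\gamma$, no leader control gives a saddle point.
\end{remark}

\subsection{Existence of the saddle point without concavity}

The next criterion takes the place of the minimax theorem.

\begin{proposition}\label{criterion}
Let $\gamma,\ell>0$, let $(\bar y,\bar q)$ solve \eqref{opt}, and define $(\bar v,\bar\psi)$ from $\bar q$ by \eqref{proj}. Suppose that a measurable set $S\subset Q$ has the following properties:
\begin{enumerate}
\item[(a)] the adjoint state of every admissible pair exceeds $(\gamma^2+\ell^2)D$ a.e.\ in $Q\setminus S$;
\item[(b)] $\Gamma:=\Lambda^2\big\|G^*\big[(1+L_2|\bar q|)\,G\chi_S\big]\big\|_{L^\infty(S)}<\nu^2$.
\end{enumerate}
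Then $(\bar v,\bar\psi)$ is a saddle point of $J_r$, and it is the only one.
\end{proposition}

\begin{proof}
By (a), outside $S$ we have $\bar v=\min E_1$ and $\bar\psi=\max E_2$. Given an admissible $(v,\psi)$, let $(v^\sharp,\psi^\sharp)$ equal $(v,\psi)$ on $S$ and $(\bar v,\bar\psi)$ outside $S$.

The difference $\psi^\sharp-\psi$ is nonnegative and vanishes on $S$. If it is not zero, then by (a) and Lemma \ref{expansion} the derivative of $J_r(\bar v,\cdot)$ is positive at each point of the segment from $\psi$ to $\psi^\sharp$. The same argument applies to $v$. Therefore
\begin{equation}\label{dom}
J_r(\bar v,\psi)\le J_r(\bar v,\psi^\sharp),\qquad J_r(v,\bar\psi)\ge J_r(v^\sharp,\bar\psi),
\end{equation}
with equality only if $\psi=\psi^\sharp$, respectively $v=v^\sharp$.

If $\eta$ vanishes outside $S$, the Cauchy--Schwarz inequality gives $(G|\eta|)^2\le G\chi_S\cdot G(\eta^2)$. For such an increment, the remainder in the expansion at $(\bar v,\bar\psi)$ satisfies
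\[
|\mathcal R|\le\frac{\Lambda^2}2\iint_Q(1+L_2|\bar q|)\,G\chi_S\,G(\eta^2)\le\frac\Gamma2\|\eta\|_{L^2}^2 .
\]
We apply this to $\psi^\sharp-\bar\psi$ and to $(v^\sharp-\bar v)\chi_\Oc$, and use \eqref{first}:
\begin{align*}
J_r(\bar v,\psi^\sharp)&\le J_r(\bar v,\bar\psi)-\tfrac12(\gamma^2-\Gamma)\|\psi^\sharp-\bar\psi\|_{L^2}^2,\\
J_r(v^\sharp,\bar\psi)&\ge J_r(\bar v,\bar\psi)+\tfrac12(\ell^2-\Gamma)\|v^\sharp-\bar v\|_{L^2}^2 .
\end{align*}
With \eqref{dom}, this proves \eqref{saddle}. The two inequalities there are strict unless $\psi=\bar\psi$, respectively $v=\bar v$. If $(v,\psi)$ is any saddle point, then $J_r(v,\bar\psi)\le J_r(v,\psi)\le J_r(\bar v,\psi)$. This forces equality in \eqref{saddle}, so $(v,\psi)=(\bar v,\bar\psi)$.
\end{proof}

\section{The null controllability problem: observability in short time}\label{sec_obs}

Here we assume $\omega\cap\Od\ne\emptyset$, and constants depend only on $\Omega$, $\omega$, $\Od$ and $L$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. On $Q_\tau=\Omega\times(0,\tau)$, with homogeneous Dirichlet conditions, consider
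\begin{equation}\label{lin}
\begin{cases}
w_t-\Delta w+a_1w=u\chi_\omega+bq,&w(0)=w_0,\\
-q_t-\Delta q+a_2q=w\chi_\Od+g,&q(\tau)=0,
\end{cases}
\end{equation}
and its adjoint
\begin{equation}\label{dual}
\begin{cases}
-\varphi_t-\Delta\varphi+a_1\varphi=\theta\chi_\Od,&\varphi(\tau)=\varphi^\tau\in L^2(\Omega),\\
\theta_t-\Delta\theta+a_2\theta=b\varphi,&\theta(0)=0 .
\end{cases}
\end{equation}
The coefficients are measurable functions of $(x,t)$ such that
\begin{equation}\label{coef}
|a_1|,|a_2|\le L,\qquad|b|\le\frac1{4\tau^2}.
\end{equation}
We always take $\tau\le1$ and $L\tau\le1/2$, so the scalar evolution operators have norm at most $2$ in $L^2(\Omega)$. Solving the two equations of either system in turn is then a contraction of $C([0,\tau];L^2(\Omega))$, with constant $2\tau^2\|b\|_\infty\le1/2$. Both systems are therefore well posed.

\begin{proposition}\label{obs}
There are $\tau_0\in(0,1]$ and $K>0$ such that, if $\tau\le\tau_0$ and \eqref{coef} holds, every solution of \eqref{dual} satisfies
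\begin{equation}\label{obs_ineq}
\|\varphi(t)\|+\|\theta(t)\|\le e^{K/(\tau-t)}\iint_{\omega\times(0,\tau)}|\varphi|,\qquad0\le t<\tau .
\end{equation}
\end{proposition}

Before the proof we recall the Carleman inequality of Fursikov and Imanuvilov. Fix a ball $\omega_1\Subset\omega\cap\Od$ and a function $\zeta\in C_c^\infty(\omega\cap\Od)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\overline{\omega_1}$. By \cite[Lemma 1.1]{FI}, there is $\eta^0\in C^2(\overline\Omega)$ with
\begin{equation}\label{eta0}
\eta^0>0\ \text{ in }\Omega,\qquad\eta^0=0\ \text{ on }\partial\Omega,\qquad\nabla\eta^0\ne0\ \text{ in }\overline\Omega\setminus\omega_1 .
\end{equation}
Put $m(t)=1/t+1/(\tau-t)$, so that $m\ge4/\tau$ and $|m'|\le m^2$.

\begin{lemma}[\cite{FI}; see also \cite{FCG}]\label{FIlemma}
There is $\beta\in C^2(\overline\Omega)$, with $\beta_-:=\min\beta>0$ and $\beta_+:=\max\beta<2\beta_-$, such that the following holds for all $\tau\le1$. If $z\in W(0,\tau)$ and $z_t\pm\Delta z=g\in L^2(Q_\tau)$, then
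\[
I(z):=\iint_{Q_\tau}e^{-2\beta m}\big(m^3z^2+m|\nabla z|^2\big)\le C\iint_{Q_\tau}e^{-2\beta m}\big(g^2+\chi_{\omega_1}m^3z^2\big).
\]
\end{lemma}

This is the usual inequality with $\lambda$ large and fixed, and with the parameter $s$ equal to a large fixed multiple of $\tau$. The function $\beta$ is a multiple of $e^{4\lambda\|\eta^0\|_\infty}-e^{\lambda(2\|\eta^0\|_\infty+\eta^0)}$, so $\beta_+/\beta_-\to1$ as $\lambda\to\infty$.

\begin{proof}[Proof of Proposition \ref{obs}]
\emph{Step 1: one observation.} Put $\Theta=\tau\theta$ and $U=(\varphi,\Theta)$. By \eqref{coef},
\begin{equation}\label{diffineq}
|\varphi_t+\Delta\varphi|+|\Theta_t-\Delta\Theta|\le C\tau^{-1}|U| .
\end{equation}
Since $\tau^{-2}\le\tau m^3$, these terms are absorbed in Lemma \ref{FIlemma} when $\tau_0$ is small. Thus
\[
I(\varphi)+I(\Theta)\le C\iint_{Q_\tau}p\,(\varphi^2+\Theta^2),\qquad p=\zeta e^{-2\beta m}m^3 .
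\]
Multiply the first equation of \eqref{dual} by $\tau p\Theta$ and integrate by parts:
\begin{align*}
\iint_{Q_\tau}p\,\Theta^2&=\tau\iint_{Q_\tau}\varphi\,\big[(p_t-\Delta p+(a_1-a_2)p)\Theta-2\nabla p\cdot\nabla\Theta+\tau bp\varphi\big]\\
&\le C\iint_{\omega\times(0,\tau)}e^{-2\beta m}|\varphi|\,\big(m^5|\Theta|+m^4|\nabla\Theta|+m^3|\varphi|\big).
\end{align*}
By Young's inequality we can absorb the terms in $\Theta$ into $I(\Theta)$. Writing $U_\mu=e^{-\mu m}U$, we obtain
\begin{equation}\label{car}
\|U_{\beta_+}\|_{L^2(Q_\tau)}^2\le C\iint_{\omega\times(0,\tau)}e^{-2\beta_-m}m^7\varphi^2 .
\end{equation}

\emph{Step 2: observation in $L^1$.} The components of $U_\mu$ solve heat equations with zero Cauchy data. By \eqref{diffineq}, their right-hand sides are bounded by $Cm^2|U_\mu|\le C|U_{\mu'}|$ for any fixed $\mu'<\mu$. Fix $\mu\in(\beta_+,2\beta_-)$. Finitely many applications of \eqref{young}, with weights increasing from $\beta_+$ to $\mu$, give $\|U_\mu\|_{L^\infty}\le C\|U_{\beta_+}\|_{L^2}$. The right-hand side of \eqref{car} is at most $C\|U_\mu\|_{L^\infty}\|\varphi\|_{L^1(\omega\times(0,\tau))}$. Hence
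\begin{equation}\label{L1}
\|U_{\beta_+}\|_{L^2(Q_\tau)}\le C\|\varphi\|_{L^1(\omega\times(0,\tau))}.
\end{equation}

\emph{Step 3: energy estimates.} Let $X(t)=\max_{[0,t]}\|\varphi\|$. The two equations give $\|\theta(t)\|\le2t\|b\|_\infty X(t)$ and
\[
X(t)\le2\|\varphi(t)\|+2\int_0^t\|\theta\|\le2\|\varphi(t)\|+\tfrac12X(t).
\]
Thus $\|\theta(t)\|\le2\tau^{-1}\|\varphi(t)\|$, and $\|\varphi(t)\|\le4\|\varphi(t')\|$ whenever $t\le t'$. Average the last inequality over those $t'$ for which $(\tau-t)/4<\tau-t'<(\tau-t)/2$. For them, $m(t')\le6/(\tau-t)$. We find
\[
\|\varphi(t)\|+\|\theta(t)\|\le C(\tau-t)^{-3/2}e^{6\beta_+/(\tau-t)}\|U_{\beta_+}\|_{L^2(Q_\tau)},
\]
and \eqref{L1} completes the proof.
\end{proof}

\begin{corollary}\label{control}
Under the hypotheses of Proposition \ref{obs}, let $w_0\in L^2(\Omega)$ and $g\in L^2(Q_\tau)$. If the right-hand side below is finite, there is a control $u$ such that the solution of \eqref{lin} satisfies $w(\tau)=0$ and
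\[
\|u\|_\infty\le e^{K/\tau}\|w_0\|+\int_0^\tau e^{K/(\tau-t)}\|g(t)\|\,dt .
\]
\end{corollary}

\begin{proof}
Integration by parts gives
\[
(w(\tau),\varphi^\tau)=(w_0,\varphi(0))+\iint_{Q_\tau}g\theta+\iint_{\omega\times(0,\tau)}u\varphi .
\]
By \eqref{obs_ineq}, the map $\varphi|_{\omega\times(0,\tau)}\mapsto-(w_0,\varphi(0))-\iint g\theta$ is a well defined functional on a subspace of $L^1(\omega\times(0,\tau))$, and its norm obeys the stated bound. A Hahn--Banach extension provides $u$.
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{sec_th1}

We take $\kappa=2K$ in \eqref{decay} and put $Y=\|\rho y_d\|_{L^2(Q)}$. Choose
\begin{equation}\label{tau1}
0<\tau\le\min\{\tau_0,\,T/4,\,\nu/(4\Lambda)\}.
\end{equation}
In the nonlinear case, put $C_0=\Lambda\big(\Lambda(2+D)+\|y_d\|_\infty\big)$ and decrease $\tau$ until
\begin{equation}\label{tau2}
e^{-K/\tau}Y\le\tfrac12,\qquad\Lambda^2\tau^2(1+L_2C_0)\le\tfrac12\nu^2 .
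\end{equation}
Let $t_1=T-\tau$ and $Q'=\Omega\times(t_1,T)$. With $\zeta$ as in Section \ref{sec_obs}, define
\[
k(x,t)=\zeta(x)\,t\,(t_1-t)_+,\qquad P=G^*k .
\]
Then $P>0$ in $\Omega\times(0,t_1)$ and $k=P=0$ in $Q'$. Moreover,
\begin{equation}\label{GP}
G^*P(t)=\int_t^T(t'-t)\,e^{(t'-t)\Delta}k(t')\,dt'\le TP(t).
\end{equation}

We look for a state of the form $w+Rk$ with $R$ large. The point of the next result is that its bounds do not depend on $R$.

\begin{proposition}\label{stationary}
There is $M$ such that for every $R>0$ one can find $u$ with $\|u\|_\infty\le M$, and $w,q\in W(0,T)$, satisfying
\begin{equation}\label{wq}
\begin{cases}
w_t-\Delta w+f(w)=u\chi_\omega+F(q),&w(0)=y_0,\quad w(T)=0,\\
-q_t-\Delta q+f'(w+Rk)q=(w-y_d)\chi_\Od+Rk,&q(T)=0 .
\end{cases}
\end{equation}
In the linear case one can take $M=C_1e^{K/\tau}+Y$, where $C_1=\Lambda(\|y_0\|+TD|\Omega|^{1/2})$. In the nonlinear case one can arrange that $|q|\le C_0$ in $Q'$.
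\end{proposition}

\begin{proof}
For $n\ge1$ let $b_n(r)=F(r)r/(r^2+1/n)$, which is continuous in $r$. By \eqref{Fbound} and \eqref{tau1},
\begin{equation}\label{bn}
|b_n|\le\nu^{-2}\le\frac1{4\tau^2},\qquad|b_n(r)r-F(r)|\le\nu^{-2}n^{-1/2}.
\end{equation}
Given $(\tilde w,\tilde q)\in L^2(Q)^2$, put $a_1=\int_0^1f'(\lambda\tilde w)\,d\lambda$ and $a_2=f'(\tilde w+Rk)$, and consider
\begin{equation}\label{frozen}
\begin{cases}
w_t-\Delta w+a_1w=u\chi_\omega+F(\tilde q)\chi_{Q\setminus Q'}+b_n(\tilde q)\,q\,\chi_{Q'},&w(0)=y_0,\\
-q_t-\Delta q+a_2q=(w-y_d)\chi_\Od+Rk,&q(T)=0 .
\end{cases}
\end{equation}
This system is well posed: solve for $w$ on $(0,t_1)$, then for $(w,q)$ on $(t_1,T)$, and then for $q$ on $(0,t_1)$. Call $u$ \emph{good} if $\|u\|_\infty\le M$ and $w(T)=0$. In the nonlinear case, require also that
\begin{equation}\label{good}
|w(t_1)|\le1\ \text{ in }\Omega,\qquad|u|\le1\ \text{ in }\omega\times(t_1,T).
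\end{equation}

\emph{Good controls exist.} As long as $u=0$ and $t\le t_1$, we have $\|w(t)\|\le C_1$. On $(t_1,T)$, Corollary \ref{control} with $g=-y_d$ gives a null control bounded by
\begin{equation}\label{last}
e^{K/\tau}\|w(t_1)\|+e^{-K/\tau}Y .
\end{equation}
This settles the linear case. In the nonlinear case, choose $0<\sigma\le\min\{\tau_0,t_1\}$ so that
\[
\Lambda D\sigma\le1,\qquad e^{K/\tau}\Lambda D\sigma|\Omega|^{1/2}\le\tfrac12 .
\]
Take $u=0$ until time $t_1-\sigma$. On $(t_1-\sigma,t_1)$ use the control of Corollary \ref{control}, with $b=0$ and $g=0$, that would bring $w(t_1-\sigma)$ to zero if $F(\tilde q)$ were absent. Since $|F|\le D$, the true solution has $|w(t_1)|\le\Lambda D\sigma$. Then \eqref{last} is at most $1$. So we may take $M=1+C_1e^{K/\sigma}$.

\emph{Fixed point.} Let $\mathcal T(\tilde w,\tilde q)$ be the set of solutions of \eqref{frozen} with good controls. It is nonempty and convex. All these sets lie in a ball of $W(0,T)^2$ that is independent of $(\tilde w,\tilde q)$ and $n$, and this ball is compact in $L^2(Q)^2$.

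The graph of $\mathcal T$ is closed. Indeed, given a convergent sequence in the graph, pass to a subsequence along which the coefficients converge boundedly almost everywhere, the controls converge weakly-$*$, and the solutions converge weakly in $W(0,T)^2$. The equations and the conditions defining good controls then pass to the limit.

The Kakutani--Glicksberg theorem \cite{Gl} gives a fixed point for each $n$. By the same compactness and \eqref{bn}, a subsequence of these converges to a solution of \eqref{wq} with $\|u\|_\infty\le M$. In the nonlinear case the limit satisfies \eqref{good}. The comparison principle in $Q'$ then gives $|w|\le\Lambda(2+D)$, and hence $|q|\le C_0$ there.
\end{proof}

In the linear case we will need a quantitative form of the positivity of $P$.

\begin{lemma}\label{Plower}
There is $C_2>0$, independent of $\tau$, such that $P(x,t)\ge e^{-C_2/\tau}\eta^0(x)$ for $t\le T-2\tau$.
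\end{lemma}

\begin{proof}
Let $A=1+\max\eta^0$ and $z(x,t)=e^{-\mu(A-\eta^0(x))/t}-e^{-\mu A/t}$. By \eqref{eta0}, if $\mu$ is large then $z_t-\Delta z\le0$ in $(\Omega\setminus\overline{\omega_1})\times(0,T)$. Also $z\le1$, and $z$ vanishes on $\Sigma$ and at $t=0$. By continuity and positivity, $e^{t\Delta}\zeta\ge c_0>0$ on $\overline{\omega_1}\times[0,T]$. The maximum principle gives
\[
e^{t\Delta}\zeta\ge c_0z\ge c_0\mu T^{-1}e^{-\mu A/t}\eta^0\quad\text{in }Q .
\]
In the integral defining $P$, keep only the times in $(t_1-\tau/2,t_1)$. For $t\le T-2\tau$ this gives $P\ge c\tau^2e^{-2\mu A/\tau}\eta^0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $(u,w,\bar q)$ be given by Proposition \ref{stationary}, and define
\begin{equation}\label{leader}
\bar y=w+Rk,\qquad h=u+R(k_t-\Delta k)+f(w+Rk)-f(w).
\end{equation}
The function $k$ is supported in $\omega\cap\Od$ and vanishes at $t=0$ and $t=T$. Hence $(\bar y,\bar q)$ solves \eqref{opt}, $\bar y(T)=0$, and $\|h\|_\infty\le M+CR$ with $C$ independent of $\tau$. We check the hypotheses of Proposition \ref{criterion}.

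\emph{Condition (a).} By \eqref{comp}, the state of any admissible pair differs from $\bar y$ by at most $4\Lambda TD$. Again by \eqref{comp}, its adjoint state $q$ satisfies
\begin{equation}\label{sandwich}
\Lambda^{-1}RP-\hat q\le q\le\Lambda RP+\hat q,\qquad\hat q:=\Lambda G^*\big(|w|+|y_d|+4\Lambda TD\big).
\end{equation}
So (a) holds with
\[
S=\big\{(x,t)\in Q:RP\le\Lambda\big(\hat q+(\gamma^2+\ell^2)D\big)\big\}.
\]

\emph{Condition (b), nonlinear case.} We have $\|w\|_\infty\le\Lambda(\|y_0\|_\infty+TM+TD)$, and $y_d$ is bounded. So there is $M_1$, independent of $R$, such that $\hat q\le M_1$ in $Q$ and $RP\le M_1$ in $S$. Since $P>0$ before time $t_1$, the measure of $S_1=S\setminus Q'$ tends to zero as $R\to\infty$. By \eqref{young},
\[
G\chi_S\le\tau\chi_{Q'}+C|S_1|^{1/(N+2)} .
\]
The function $\bar q$ is of order $R$ on most of $Q$. However, \eqref{sandwich} and \eqref{GP} show that
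\[
G^*|\bar q|\le\Lambda TRP+TM_1\le(\Lambda+1)TM_1\quad\text{in }S .
\]
Using also $|\bar q|\le C_0$ in $Q'$ and $G^*\chi_{Q'}\le\tau$, we get
\[
\Gamma\le\Lambda^2\tau^2(1+L_2C_0)+C(1+M_1)|S_1|^{1/(N+2)},
\]
with $C$ independent of $R$. By \eqref{tau2}, $\Gamma<\nu^2$ for large $R$.

\emph{Condition (b), linear case.} In this step the constants do not depend on $\tau$ or $R$, and they are uniform for bounded $\gamma$ and $\ell$. The value of $M$ gives $\|\hat q+(\gamma^2+\ell^2)D\|_{L^2(Q)}\le Ce^{K/\tau}$. Take
\begin{equation}\label{R}
R=e^{(C_2+K+2)/\tau},
\end{equation}
and let $S_2=S\cap\{t\le T-2\tau\}$. By Lemma \ref{Plower}, at each point of $S_2$ either $\eta^0\le e^{-1/\tau}$, or
\[
\hat q+(\gamma^2+\ell^2)D\ge\Lambda^{-1}e^{(K+1)/\tau}.
\]
By \eqref{eta0}, $\eta^0\ge c\operatorname{dist}(\cdot,\partial\Omega)$. This and Chebyshev's inequality give $|S_2|\le Ce^{-1/\tau}$. Since $L_2=0$, there is $\tau_1>0$ such that, for $\tau\le\tau_1$,
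\[
\Gamma\le\Lambda^2\big(4\tau^2+C|S_2|^{1/(N+2)}\big)\le5\Lambda^2\tau^2<\nu^2 .
\]
We choose $\tau\le\tau_1$ in \eqref{tau1}. In both cases, Proposition \ref{criterion} now gives the unique saddle point.

\emph{The infimum is attained.} Let $h_j\in\mathcal H_\gamma$ be a minimizing sequence converging weakly to $h$. The associated solutions of \eqref{opt} are bounded in $W(0,T)^2$, so a subsequence converges in $L^2(Q)^2$. By \eqref{proj}, the saddle points converge strongly in $L^2$. Weak convergence of the sources in \eqref{state} implies strong convergence of the states in $L^2(Q)$. We can therefore pass to the limit in \eqref{saddle} for each fixed $(v,\psi)$. The null condition passes to the weak limit as well, so $h\in\mathcal H_\gamma$.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{sec_th2}

Part (ii) follows from the construction above. For small $\gamma$ we may take $\tau=\gamma/(4\Lambda)$. Then \eqref{leader}, \eqref{R} and $M=C_1e^{K/\tau}+Y$ give $\|h\|_{L^2}\le e^{C/\gamma}$.

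For part (i) we use a Carleman inequality that has no observation term and holds in both time directions. Its positivity comes from the convexity of the weight in time. As usual, $W^{2,1}_p$ denotes the space of functions with two space derivatives and one time derivative in $L^p$.

\begin{lemma}\label{car2}
Let $\Phi\in C_c^\infty(\R^N)$ satisfy $|\nabla\Phi|^2\le\Phi/16$ and $|D^2\Phi|\le1/16$. For $0<\gamma\le1$ put $\xi=s+\gamma$ and $\phi=\Phi(x)/\xi$. There is $C$, depending only on $\Phi$, such that
\[
\iint(\phi-C)\,\xi^{-2}e^{2\phi}u^2\,dx\,ds\le\iint e^{2\phi}|u_s\pm\Delta u|^2\,dx\,ds
\]
for every $u\in W^{2,1}_2(\R^N\times(0,1))$ with bounded support that vanishes at $s=0$ and near $s=1$.
\end{lemma}

\begin{proof}
By density we may assume $u\in C_c^\infty(\R^N\times(0,1))$. Put $w=e^\phi u$. Then $e^\phi(\pm u_s+\Delta u)=\mathcal Sw+\mathcal Aw$, where
\[
\mathcal S=\Delta+V,\qquad V=|\nabla\phi|^2\mp\phi_s,\qquad\mathcal A=\pm\partial_s-2\nabla\phi\cdot\nabla-\Delta\phi .
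\]
Integration by parts gives
\[
2\iint\mathcal Sw\,\mathcal Aw=\iint4D^2\phi(\nabla w,\nabla w)+\big(\phi_{ss}\mp4\nabla\phi\cdot\nabla\phi_s+4D^2\phi(\nabla\phi,\nabla\phi)-\Delta^2\phi\big)w^2 .
\]
Since $\phi_{ss}=2\Phi\xi^{-3}$, the hypotheses on $\Phi$ show that this is at least
\[
\iint\Big(\frac32\Phi\xi^{-3}-C\xi^{-2}\Big)w^2-\frac14\iint\xi^{-1}|\nabla w|^2 .
\]
Moreover $|V|\le2\Phi\xi^{-2}$, so
\[
\iint\xi^{-1}|\nabla w|^2=\iint\xi^{-1}(Vw-\mathcal Sw)w\le\iint|\mathcal Sw|^2+\iint\big(2\Phi\xi^{-3}+\xi^{-2}\big)w^2 .
\]
Insert these bounds in $\iint|\mathcal Sw+\mathcal Aw|^2\ge\iint|\mathcal Sw|^2+2\iint\mathcal Sw\,\mathcal Aw$.
\end{proof}

Fix concentric balls $B''\Subset B'\Subset B\Subset\Od\setminus\overline\omega$. Let $\gamma\le\ell$ be small, let $h\in\mathcal H_\gamma$, and put $H=1+\|h\|_{L^2}$. Let $(\bar v,\bar\psi)$ be a saddle point whose state $y$ vanishes at $T$, and let $q$ be its adjoint state. For the rest of this section, constants do not depend on $\gamma$ or $h$.

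\begin{proposition}\label{flat}
For small $\gamma$, we have $\displaystyle\iint_{B'\times(T-2\gamma,T)}(y^2+q^2)\le CH^2e^{-c/\gamma}$.
\end{proposition}

\begin{proof}
Since $|\bar v|,|\bar\psi|\le D$, the norms of $y$ and $q$ in $W^{2,1}_2(B\times(T/2,T))$ are at most $CH$. Use $s=T-t$ as time variable and put $p=q/\gamma$. Both $y$ and $p$ vanish at $s=0$. By \eqref{opt} and \eqref{Fbound}, in $B$ they satisfy
\begin{equation}\label{yp}
|y_s+\Delta y|\le L|y|+\gamma^{-1}|p|,\qquad|p_s-\Delta p|\le L|p|+\gamma^{-1}(|y|+|y_d|).
\end{equation}

Take $\zeta_0\in C_c^\infty(B)$ with $0\le\zeta_0\le1$ and $\zeta_0=1$ on $B'$. Put $\Phi=\Phi_0\zeta_0^2$, with $\Phi_0\in(0,\kappa]$ so small that Lemma \ref{car2} applies. Let $\zeta_1\in C_c^\infty(B)$ equal $1$ near the support of $\Phi$. Let $\vartheta(s)$ be a cutoff equal to $1$ for $s\le4\gamma$ and to $0$ for $s\ge5\gamma$, with $|\vartheta'|\le2/\gamma$.

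We apply Lemma \ref{car2} to both components of $U=\vartheta\zeta_1(y,p)$. There are four kinds of terms on the right.
\begin{itemize}
\item On the support of $U$ we have $L+\gamma^{-1}\le C/\xi$. So the terms in $y$ and $p$ from \eqref{yp} only increase the constant $C$ on the left.
\item Derivatives of $\zeta_1$ occur where $\phi=0$, and contribute at most $C\gamma^{-2}H^2$.
\item The derivative of $\vartheta$ occurs where $\xi\ge5\gamma$, and contributes at most $C\gamma^{-4}H^2e^{2\Phi_0/(5\gamma)}$.
\item Since $e^\phi\le\rho$, the target contributes at most $C\gamma^{-2}$.
\end{itemize}
Hence, for some constant $C_3$,
\[
\iint(\phi-C_3)\,\xi^{-2}e^{2\phi}|U|^2\le C\gamma^{-4}H^2e^{2\Phi_0/(5\gamma)} .
\]
The integral of $\xi^{-2}e^{2\phi}|U|^2$ over $\{\phi\le C_3+1\}$ is at most $C\gamma^{-4}H^2$. So the last estimate remains true with $1$ in place of $\phi-C_3$. On $B'\times(0,2\gamma)$ we have $U=(y,p)$ and $\phi\ge\Phi_0/(3\gamma)$. As $1/3>1/5$, the proposition follows.
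\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(i)]
Fix $\delta\in E_2\setminus\{0\}$ and put $Z=B''\times(T-2\gamma,T)$. Let $\psi$ equal $\delta$ on $Z$ and $\bar\psi$ elsewhere, and let $y+z$ be the state of $(\bar v,\psi)$. Then
\[
z_t-\Delta z+az=(\delta-\bar\psi)\chi_Z,\qquad|a|\le L .
\]
The function $z$ is uniformly bounded and vanishes before time $T-2\gamma$. By \eqref{saddle},
\begin{equation}\label{deviation}
0\ge\iint_Q\chi_\Od(y-y_d)z+\frac12\iint_Zz^2-\delta^2|B''|\gamma^3 .
\end{equation}

Outside $B'$, the Gaussian bound gives $|z|\le Ce^{-c/\gamma}$. Inside $B'$, we use Proposition \ref{flat} and \eqref{decay}. It follows that the first term of \eqref{deviation} has modulus at most $CHe^{-c/\gamma}$.

Next, $|\bar\psi|\le\gamma^{-2}|q|$, so $\|\bar\psi\|_{L^2(Z)}\le CHe^{-c/\gamma}$ with a smaller $c$. Split $z$ into the responses to $\delta\chi_Z$ and to $-\bar\psi\chi_Z$. By \eqref{comp}, the first has modulus at least $|\delta|e^{-2L\gamma}G\chi_Z$. So \eqref{third} gives
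\[
\iint_Zz^2\ge\Big(\frac83+o(1)\Big)\delta^2|B''|\gamma^3-CHe^{-c/\gamma},
\]
where $o(1)$ does not depend on $h$. Now \eqref{deviation} becomes
\[
CHe^{-c/\gamma}\ge\Big(\frac13+o(1)\Big)\delta^2|B''|\gamma^3 .
\]
Thus $\|h\|_{L^2}\ge e^{c/(2\gamma)}$ for all small $\gamma$.
\end{proof}

\section{Proof of Theorem \ref{th3}}\label{sec_th3}

For $\gamma=0$ the disturbance is no longer bounded by a multiple of $|q|$, and Proposition \ref{flat} is not available. The natural sizes of $\bar\psi$, $y$ and $q$ are now $1$, $T-t$ and $(T-t)^2$. We compare logarithmic averages at these scales.

Suppose that $h\in\mathcal H_0$. Let $(\bar v,\bar\psi)$ be a saddle point whose state $y$ vanishes at $T$, and let $q$ be its adjoint state. By \eqref{first},
\begin{equation}\label{bang}
\bar\psi\,q=\delta|q|,\qquad|\bar v|\le\ell^{-2}|q| .
\end{equation}
We use the time variable $s=T-t\in(0,s_0)$, with $s_0=\min\{1,T/2\}$. Fix concentric balls $B'\Subset B\Subset\widetilde B\Subset\Od\setminus\overline\omega$ with $|B'|=\frac9{10}|B|$.

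\medskip
\emph{Step 1: localization.} Near the closure of $\widetilde B$, the state solves a heat equation with bounded potential and bounded source. By interior $L^p$ estimates \cite{LSU}, $y\in W^{2,1}_p(\widetilde B\times(0,s_0))$ for all finite $p$. Since $y$ vanishes at $s=0$, the parabolic Sobolev embedding gives
\begin{equation}\label{holder}
|y|\le Cs^{7/8},\qquad|\nabla y|\le Cs^{3/8}\quad\text{in }\widetilde B .
\end{equation}
We have $|q|\le\Lambda G^*(|y|+|y_d|)$. Use \eqref{decay} for $y_d$, \eqref{holder} for $y$ in $\widetilde B$, and the Gaussian bound for $y$ outside $\widetilde B$. This gives
\begin{equation}\label{qsmall}
\|q(s)\|_{L^2(B)}\le Cs^{15/8}.
\end{equation}
Since $y$ is bounded in $L^2(\Omega)$, we also have $\|q(s)\|_{L^2(\Omega)}\le Cs$.

Take $\zeta_1\in C_c^\infty(B)$ with $0\le\zeta_1\le1$ and $\zeta_1=1$ on $B'$. Put $u=\zeta_1y$ and $p=\zeta_1q$. Both vanish at $s=0$, and
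\begin{equation}\label{up}
-u_s-\Delta u=\zeta_1\bar\psi+r_1,\qquad p_s-\Delta p=u+r_2,
\end{equation}
where
\begin{align*}
r_1&=\zeta_1(\bar v\chi_\Oc-f(y))-2\nabla\zeta_1\cdot\nabla y-y\Delta\zeta_1,\\
r_2&=-\zeta_1(f'(y)q+y_d)-2\nabla\zeta_1\cdot\nabla q-q\Delta\zeta_1 .
\end{align*}
By \eqref{bang}--\eqref{qsmall}, $\|r_1(s)\|\le Cs^{3/8}$. In the $L^2(B)$ products $(r_2,u)$ and $(r_2,p)$, we remove $\nabla q$ by an integration by parts; in the second we use $2q\nabla q=\nabla(q^2)$. We obtain
\[
|(r_1,p)|+|(r_2,u)|\le C\big(s^{9/4}+\|y_d(s)\|\big),\qquad|(r_2,p)|\le C\big(s^{15/4}+\|y_d(s)\|\big).
\]
Consequently, by \eqref{decay},
\begin{equation}\label{errors}
\int_0^{s_0}\Big(\frac{\|r_1\|}s+\frac{|(r_1,p)|+|(r_2,u)|}{s^3}+\frac{|(r_2,p)|}{s^4}\Big)\,ds<\infty .
\end{equation}

For $\eps>0$ put $\xi=s+\eps$. With integrals over $B\times(0,s_0)$, define
\[
X_0=\delta^2\iint\xi^{-1},\qquad X_1=\delta\iint\xi^{-3}\zeta_1|p|,\qquad X_2=\iint\xi^{-5}p^2,\qquad X_3=\iint\xi^{-3}u^2 .
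\]
Then $X_0=\delta^2|B|\log(1/\eps)+O(1)$ and $X_1^2\le X_0X_2$. Here and below, $O(1)$ stays bounded as $\eps\to0$. In the integrations by parts that follow, the boundary terms vanish at $s=0$ and are $O(1)$ at $s=s_0$.

\medskip
\emph{Step 2: the null condition bounds the state.} Write $u=\xi w$, so that $u_s+\Delta u=\xi w_s+(w+\xi\Delta w)$. We have
\[
2\iint w_s(w+\xi\Delta w)=\iint|\nabla w|^2+O(1)=-\iint w\Delta w+O(1).
\]
Therefore
\[
\iint\xi^{-1}|u_s+\Delta u|^2\ge\iint\xi^{-1}\big(w^2+\xi w\Delta w+\xi^2|\Delta w|^2\big)+O(1)\ge\frac34X_3+O(1).
\]
By \eqref{up}, \eqref{errors} and $|\bar\psi|\le\delta$, the left-hand side is at most $X_0+O(1)$. Hence
\begin{equation}\label{A}
X_3\le\tfrac43X_0+O(1).
\end{equation}

\emph{Step 3: the bang-bang condition bounds the adjoint state.} By \eqref{bang}, $X_1=\iint\xi^{-3}\zeta_1\bar\psi\,p$. Using both equations of \eqref{up} and \eqref{errors}, we get
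\[
X_1=\iint u\,(\partial_s-\Delta)(\xi^{-3}p)+O(1)=X_3-3\iint\xi^{-4}up+O(1)
\]
and
\[
\iint\xi^{-4}up=\iint\xi^{-4}p\,(p_s-\Delta p)+O(1)\ge2X_2+O(1).
\]
Thus $X_1+6X_2\le X_3+O(1)$. With \eqref{A} and $X_1^2\le X_0X_2$, this yields
\begin{equation}\label{upper}
\limsup_{\eps\to0}\Big[\frac{X_1}{X_0}+6\Big(\frac{X_1}{X_0}\Big)^2\Big]\le\frac43 .
\end{equation}

\emph{Step 4: maximality requires a larger adjoint state.} For small $\sigma$ let $Z=B'\times\{0<s<\sigma\}$. Consider the two admissible increments $\eta_\pm=(\pm\delta-\bar\psi)\chi_Z$ of $\bar\psi$. The corresponding changes $z_\pm$ of the state vanish for $s>\sigma$. They satisfy $|z_\pm|\le C\sigma$ and $|z_\pm-G\eta_\pm|\le C\sigma^2$. Since $\|q(s)\|_{L^2(\Omega)}\le Cs$, Lemma \ref{expansion} and \eqref{saddle} give
\[
0\ge\iint_Zq\,\eta_\pm+\frac12\iint_Z(G\eta_\pm)^2-C\sigma^4 .
\]
Average these two inequalities, and note that $G\eta_+-G\eta_-=2\delta G\chi_Z$. By \eqref{bang} and \eqref{third},
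\[
n(\sigma):=\delta\iint_Z|q|\ge\frac{\delta^2}2\iint_Z(G\chi_Z)^2-C\sigma^4=\Big(\frac16+o(1)\Big)\delta^2|B'|\sigma^3\quad\text{as }\sigma\to0 .
\]
It follows that, as $\eps\to0$,
\[
X_1\ge\int_0^{s_0}\xi^{-3}n'(s)\,ds\ge3\int_0^{s_0}\xi^{-4}n(s)\,ds\ge\Big(\frac12+o(1)\Big)\delta^2|B'|\log\frac1\eps .
\]
Hence $\liminf X_1/X_0\ge9/20$. But $9/20+6\,(9/20)^2=1.665>4/3$, which contradicts \eqref{upper}. Therefore $\mathcal H_0=\emptyset$.\qed

\end{document}
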